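# On the Optimal Row Selection Strategy for Gaussian Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motzkin's method projects onto the most violated equation of a linear system. For a consistent system this is the best choice for one step. We determine what the best choice over many steps achieves on Gaussian systems. Let the matrix have $m=n^{1+\alpha}$ independent isotropic Gaussian rows, and let the initial error be independent of the matrix. For fixed $\alpha,\nu>0$ and $n\to\infty$, the least number of Kaczmarz projections that reduce the error by a factor $n^{-\nu}$ is, with high probability, $(\nu/(\alpha+\min\{\nu,1\})+o(1))n$. Motzkin's method takes $(\nu/\alpha+o(1))n$ projections. It is therefore suboptimal at every polynomial accuracy, by a factor that is unbounded as $\alpha\to0$. The lower bound covers every selection rule, with repeated rows allowed. The upper bound is an existence result, in which the order of the rows is used to tune the step lengths. The optimal count is unchanged for inconsistent systems, provided the target error is large compared with $\sqrt n$ times the largest noise entry.

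## 1. Introduction

We study an overdetermined system $Ax=b$, where $A\in\mathbb R^{m\times n}$ has unit rows $a_1,\dots,a_m$ and $m\gg n$. The Kaczmarz method [11] approaches a desired solution $x$ by projecting onto one equation at a time:
$$x_k=x_{k-1}+(b_{i_k}-\langle a_{i_k},x_{k-1}\rangle)\,a_{i_k}.\tag{1}$$
Once $x_0$ is given, the only freedom is the sequence $i_1,i_2,\dots$, which we call a *schedule*.

Strohmer and Vershynin [21] proved that a random schedule converges exponentially on consistent systems. On a tall Gaussian system it needs on the order of $n\log(1/\varepsilon)$ steps to reach relative error $\varepsilon$. Needell [16] showed that with noise $e=Ax-b$ the same convergence holds down to a horizon, which for such systems is $O(\sqrt n\,\|e\|_\infty)$.

The method of Agmon [1] and of Motzkin and Schoenberg [15] instead selects the largest residual; see also [4, 17]. Haddock and Needell [9] bounded its acceleration in terms of the dynamic range of the residual. For Gaussian systems they conjectured an estimate that amounts to a contraction of order $(\log m)/n$ per step. Haddock and Ma [8] sharpened and extended the dynamic range analysis. Rebrova and Needell [20] proved a logarithmic gain when a new Gaussian sketch is drawn at every step.

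The greedy rule is described in [9] as optimal for consistent systems, and for one step it is. Much less is known about many steps. Oswald and Zhou [18] showed that good orderings exist for cyclic sweeps. Tsipory et al. [22] raise the question of optimal orderings, and compare the greedy order with the best one for a single pass through blocks of rank $n-1$. The fastest decay of long matrix products is studied under the name of the lower spectral radius [3]. To our knowledge, the sharp performance of the best schedule for (1) on Gaussian systems has not been determined.

### 1.1. Contribution

We find this performance, with its leading constant, when $m/n$ and $1/\varepsilon$ are fixed positive powers of $n$ and the initial error is independent of $A$. To first order, the best schedule and Motzkin's method need respectively
$$\frac{n\log(1/\varepsilon)}{\log(m/n)+\log\min\{1/\varepsilon,\,n\}}\qquad\text{and}\qquad\frac{n\log(1/\varepsilon)}{\log(m/n)}$$
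projections. The choice of which rows to use is worth $\log(m/n)$ per step, and this is all that the greedy rule gains. The order of those rows determines the step lengths, and is worth up to $\log n$ more. Thus the $\log m$ conjectured in [9] is the correct denominator for the best schedule once $\varepsilon\le1/n$, but it is not the correct one for Motzkin's method.

Several ingredients have precedents. Counting sparse approximations is standard in rate-distortion theory [6], and determinants are a standard tool for bounding matrix products from below [3]. The uniform $\log(m/n)$ gain of a greedy step is a form of Gluskin's estimate for random polytopes [7]. Our second moment argument is in the spirit of number partitioning [12], and it counts orders by the device of Knuth [13]. The smoothing effect of random projections goes back to Falconer [5]; see also [19].

## 2. The Optimal Number of Projections

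Let $g_1,\dots,g_m$ be independent $\mathcal N(0,I/n)$ vectors in $\mathbb R^n$, and let $a_i=g_i/\|g_i\|$. Until Section 2.4 we take $b=Ax$. The error $d_k=x_k-x$ then satisfies
$$d_k=d_{k-1}-r_ka_{i_k},\qquad r_k=\langle a_{i_k},d_{k-1}\rangle,\qquad \|d_k\|^2=\|d_{k-1}\|^2-r_k^2 .$$
We call $r_k$ the *coefficient* of the step. The vector $d_0$ does not depend on $A$, and we scale so that $\|d_0\|=1$.

Let $T(\varepsilon)$ be the least length of a schedule with $\|d_k\|\le\varepsilon$. The schedule may repeat rows and may depend on $A$, $b$ and $x_0$ in any way. Let $T_{\rm M}(\varepsilon)$ be the number of steps that Motzkin's method takes to reach the same accuracy.

**Theorem 1.** *Fix $\alpha,\nu>0$, and let $m=n^{1+\alpha+o(1)}$ and $\varepsilon=n^{-\nu}$. As $n\to\infty$,*
$$\frac{T(\varepsilon)}n\longrightarrow\frac{\nu}{\alpha+\min\{\nu,1\}}\qquad\text{in probability.}$$

**Proposition 1.** *Under the same assumptions, $T_{\rm M}(\varepsilon)/n\to\nu/\alpha$ in probability.*

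Constants $C,c>0$ may depend on fixed parameters but not on $n$. We write $X\lesssim Y$ for $X\le(\log n)^CY$, and "w.h.p." means with probability tending to one. The orthogonal projection onto a subspace $E$ is $\Pi_E$. We use three standard facts.

**(F1)** Take $q$ independent $\mathcal N(0,I/n)$ vectors in a space of dimension $p\le n$, where $p-q\ge cn$. Their smallest singular value is at most $z$ with probability at most $(Cz)^{p-q}$ [10, Proposition 10.4]. By rotation invariance and a chi-square estimate, the same bound holds for the distance from a fixed unit vector to their span. Hence both quantities have negative moments at most $C^n$, up to order $p-q-1$.

**(F2)** W.h.p. all $\|g_i\|$ lie in $[1/2,2]$. Also w.h.p., for every list of $q\le n$ distinct rows $a_i$, the Gram matrix minus the identity has norm $\lesssim\sqrt{q/n}$, and so does its strictly lower triangular part. This follows from [23, Theorem 5.58], a union bound, and the $O(\log q)$ bound for triangular truncation [14].

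**(F3)** W.h.p. every $d$ satisfies $\max_i\langle a_i,d\rangle^2\ge(2-o(1))\|d\|^2\log(m/n)/n$. Indeed, half-spaces have VC dimension $n+1$, so w.h.p. the rows meet every spherical cap of measure at least $n\log^2n/m$ [2].

### 2.1. A lower bound for every strategy

For a schedule without repeated rows, the next lemma follows at once from independence. To allow repetitions, we find a time scale at which they can be ignored.

**Lemma 1.** *Fix $\tau,\gamma>0$. For every deterministic schedule of length $k\le\tau n$ and every $0<\varepsilon\le1$,*
$$\mathbb P(\|d_k\|\le\varepsilon)\le C^n\varepsilon^{(1-\gamma)n}.$$

*Proof.* Let $P$ be the product of the projections, and let $z\sim\mathcal N(0,I/n)$ be independent of $A$. By rotation invariance and Markov's inequality for $\exp(-n\|Pz\|^2/2\varepsilon^2)$,
$$\mathbb P(\|d_k\|\le\varepsilon)\le2\,\mathbb P(\|Pz\|\le\varepsilon)\le2e^{n/2}\varepsilon^n\,\mathbb E\det(\varepsilon^2I+PP^T)^{-1/2}.\tag{2}$$

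Fix an integer $K\ge(3\tau+1)/\gamma$. For $0\le j\le K$, cut the schedule into consecutive segments of length $\ell_j=K^j\lfloor n/(2K^K)\rfloor$, the last possibly shorter. Let $N_j$ be the sum over these segments of the number of distinct rows in the segment. Then $k\ge N_0\ge\dots\ge N_K\ge0$, so $N_j-N_{j+1}\le k/K$ for some $j<K$.

Put $\ell=\ell_j$. Call the segments of length $\ell$ *short* and those of length $K\ell$ *long*. A row of a short segment is *old* if it occurs in an earlier short segment of the same long segment, and *new* otherwise. Summed over the short segments, the number of old rows is $N_j-N_{j+1}\le k/K$.

For $0\preceq M\preceq I$, put $\Gamma=\varepsilon^2(\varepsilon^2I+M)^{-1}$. Then $\Gamma\succeq(\varepsilon^2/2)I$ and $\Gamma\succeq\Pi_{\ker M}$. If $\Gamma_E$ is the compression of $\Gamma$ to a subspace $E$, Sylvester's identity gives
$$\det\big(\varepsilon^2I+M^{1/2}(I-\Pi_E)M^{1/2}\big)=\det(\varepsilon^2I+M)\det\Gamma_E.\tag{3}$$
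Fix a subspace $U_0$ of dimension $2\ell$. Start with $M=I$ and update it as follows.

* At the start of a long segment, replace $M$ by $M^{1/2}(I-\Pi_{M^{1/2}U_0})M^{1/2}$. This matrix is at most $M$ and vanishes on $U_0$. By (3), $\det(\varepsilon^2I+M)$ is multiplied by at least $(\varepsilon^2/2)^{2\ell}$.
* For a short segment with product $Q$ and row span $E$, replace $M$ by $QMQ^T$. Since $Q^TQ\succeq I-\Pi_E$, the determinant is multiplied by at least $\det\Gamma_E$.

At the end, $M\preceq PP^T$.

In the second update, let $Q'$ be the product of the preceding steps of the current long segment. Then $U=(Q'U_0^\perp)^\perp$ lies in $\ker M$ and has dimension at least $2\ell$. It is independent of the new rows. Let $E'$ be the span of the new rows, and let $q$ be the number of old rows. A Schur complement and Hadamard's inequality give
$$\det\Gamma_E\ge(\varepsilon^2/2)^{q}\det\Gamma_{E'}\ge(\varepsilon^2/2)^{q}\det\operatorname{Gram}(\Pi_Ua_i:i\text{ new}).$$

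By Gram–Schmidt, the last determinant has one factor for each new row. Given the earlier rows of the long segment, this factor is the squared length of the projection of a uniform unit vector onto a subspace of dimension at least $\ell\ge cn$. Its negative moments of any fixed order are therefore bounded. There are boundedly many long segments, so Hölder's inequality shows that the product of all these factors, raised to the power $-1/2$, has expectation at most $C^n$.

The total exponent of $\varepsilon^2/2$ is at most $2\ell(k/(K\ell)+1)+k/K\le\gamma n$. Substituting in (2) proves the lemma. ∎

*Proof of the lower bound in Theorem 1.* Fix $\tau<\nu/(\alpha+\min\{\nu,1\})$ and let $k=\lfloor\tau n\rfloor$.

If $\nu>1$, Lemma 1 gives $\mathbb P(T\le k)\le m^kC^n\varepsilon^{(1-\gamma)n}$. This tends to zero for small $\gamma$, since $(1+\alpha)\tau<\nu$.

If $\nu\le1$, we use that $d_0-d_k$ lies in the span of $k$ rows. By (F1),
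$$\mathbb P(T\le k)\le\binom mk(C\varepsilon)^{n-k}=n^{(\alpha\tau-\nu(1-\tau)+o(1))n}\to0.\qquad∎$$

### 2.2. A schedule that attains the bound

The construction has four parts. We first turn the error towards a vector $f$ spanned by very few rows. We then show that the endpoints of many schedules, thickened to the target accuracy, fill a large volume near $f$. This forces one endpoint to be close to $f$ plus a sparse combination of rows. Finally, we remove that combination by projecting onto each of its rows at the right moment.

Fix $0<\zeta\le1/20$, small in terms of $\alpha$, and put
$$\eta=n^{-\zeta},\quad\theta=\eta^{1/3},\quad R=\lceil3\nu/\zeta\rceil,\quad\beta=\zeta/R,\quad s=\lfloor n^{1/4}\rfloor.$$
A further small constant $\delta>0$ will be chosen last. The constants implied by $O(\delta)$ and $O(\zeta)$ depend only on $\alpha$ and $\nu$.

We reserve three disjoint groups of rows. The first consists of sets $F_1,\dots,F_R$ of $2s$ *clock rows* each. The second has $\lfloor m/3\rfloor$ rows and is used in Lemma 3.

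The third group, also of size $\lfloor m/3\rfloor$, serves *requests*. A request specifies a law for $g$, depending on the past, whose density with respect to $\mathcal N(0,I/n)$ is at most $n^{\alpha/2}$. Rejection sampling produces a row with this law. We make $O(n)$ requests, which consume $o(m)$ rows in expectation. We may therefore compute as if the supply were infinite, since w.h.p. it is not exhausted.

For $1\le p\le R$ and $0\le j\le s$, let $f^p_j$ be $(2s)^{-1/2}$ times the sum of all but the first $j$ rows $a_i$ of $F_p$. Define
$$v^p_j=f^p_j+\theta v^{p+1}_0,\qquad v_0^{R+1}=0,\qquad f=v^1_0 .$$
By (F2), the $2R$ vectors $f^p_0-f^p_s$ and $f^p_s$ have Gram matrix $I/2+o(1)$, and $1/2\le\|v^p_j\|\le1+o(1)$. By independence, w.h.p.
$$|\langle a_i,v^p_0\rangle|\lesssim n^{-1/2}\qquad\text{for all }p\text{ and all }i\notin F_p\cup\dots\cup F_R.\tag{4}$$
We condition on the clock rows. Let $\hat f=f/\|f\|$, $H=f^\perp$ and $y_i=\Pi_Hg_i$. We write errors as $d=u\hat f+w$ with $w\in H$.

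**Lemma 2.** *W.h.p. a schedule of $O(\zeta)n$ requested rows takes $d_0$ to $u(\hat f+w)$, where $|u|\le1$, $w\in H$ and $\|w\|\le\eta$.*

*Proof.* By linearity we may assume $u\ge0$ initially. Let $\Lambda^2=(\alpha/12)\log n$ and $\hat w=w/\|w\|$.

While $u<\|w\|$, request a Gaussian row conditioned on $\sqrt n\langle g,\hat f\rangle\in[-\Lambda-1,-\Lambda]$ and $\sqrt n\langle g,\hat w\rangle\ge3\Lambda$. This event has probability at least $n^{-\alpha/2}$. We have $\sqrt n\langle g,d\rangle\ge\Lambda\|d\|/2$, so the projection increases $u/\|d\|$ by at least $\Lambda^2/8n$. This phase ends after $o(n)$ steps.

Next, while $\|w\|>\eta u$, condition on $\sqrt n|\langle g,\hat f\rangle|\le\eta$ and $\sqrt n\langle g,\hat w\rangle\in[\Lambda,\Lambda+1]$. This event also has probability at least $n^{-\alpha/2}$. The new component $w'$ satisfies
$$\|w'\|^2\le\|w\|^2-\langle a,w\rangle^2+u^2\langle a,\hat f\rangle^2\le(1-\Lambda^2/5n)\|w\|^2 .$$
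Each step changes $u$ by at most $C\Lambda\eta\|w\|/n$, so $n$ steps change it by a factor $1+o(1)$. The phase therefore ends within $(120\zeta/\alpha+o(1))n$ steps. ∎

It suffices to continue from the rescaled error $\hat f+w$. Put
$$\tau'=\frac{\nu}{\alpha-\zeta+\min\{\nu,1\}}.$$

**Lemma 3.** *W.h.p. there is a family of schedules of length $\tau'n+O(1)$ with the following properties. Their endpoints $u\hat f+w$ satisfy $u=1+o(1)$ and $\|w\|\le C\eta$. The union $G\subset H$ of the open balls of radius $\eta\varepsilon$ about these points $w$ has volume at least $n^{-O(\delta)n}$ times that of a ball of radius $\eta$.*

*Proof.* Let $K=\lceil2\tau'/\delta\rceil$, $\ell=\lceil\tau'n/K\rceil\le\delta n$ and $k=K\ell$. From the second group keep the rows with $\sqrt n|\langle g_i,\hat f\rangle|\le\eta$. W.h.p. they fill $K$ pools of $Mn$ rows each, for a deterministic $M=n^{\alpha-\zeta+o(1)}$. These rows are independent. Their components $y_i$ are Gaussian and independent of $\langle g_i,\hat f\rangle$.

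We consider schedules of $K$ blocks, where block $l$ is an ordered list of $\ell$ distinct rows from pool $l$. With $\sigma_*=\max\{\varepsilon,1/n\}$, the choice of $\tau'$ gives
$$(\sigma_*/M)^k\le\varepsilon^nn^{o(n)}.\tag{5}$$

As long as the norms $\|g_i\|$ lie in $[1/2,2]$, the sum $W$ of the squared coefficients so far satisfies
$$W\le\eta^2+2|1-u|,\qquad|1-u|\le2\eta\sqrt{kW/n}.$$
Hence $W$, $|1-u|$ and $\|w\|^2\le1+\eta^2-u^2$ are all at most $C\eta^2$.

*Step 1: most schedules are good.* Let $\sigma_0=\eta n^{-3/2-\delta}$. Given its starting point, call a block *good* if the following hold.

1. Its rows have $\|g_i\|\in[1/2,2]$.
2. At most $\delta\ell$ of its coefficients have $|r|\le\eta n^{-1/2-\delta/2}$.
3. For each of its rows $i$, consider the values $\langle a_i,d\rangle$ just before each step of the block, up to and including the step that uses $i$. No interval of length $\sigma_0$ contains more than $n^{2\delta}$ of them.

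We claim that all blocks of a fixed schedule are good w.h.p. Condition 1 is clear. The density of $\langle g_i,\hat f\rangle$ is at most $C\sqrt n/\eta$. So, given a past that satisfies condition 1, the next row satisfies condition 1 and has $|r|\le z\eta/\sqrt n$ with probability at most $Cz$. This gives condition 2. It also shows that w.h.p. every run of $L\ge n^\delta$ steps has $\sum r^2\ge c\eta^2L/n$. By (F1), the vectors $y_i$ of a block have smallest singular value at least $c$ w.h.p.

For condition 3, condition on the rows before $i$, and assume that they have these properties. Let $J=\lceil3/\delta\rceil$. Take $J+1$ of the relevant times, with gaps $L_1,\dots,L_J\ge n^\delta$. The increments of $w$ between them are combinations of disjoint sets of rows. Their Gram determinant is therefore at least $\prod_j(c\eta^2L_j/n)$. Since $y_i$ is an independent Gaussian vector, all $J$ increments of $\langle g_i,d\rangle$ are at most $2\sigma_0$ in absolute value with probability at most
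$$\prod_{j=1}^JCn^{-1/2-\delta}L_j^{-1/2}.$$
Summing over rows and times gives $kn(Cn^{-\delta})^J=o(1)$. If condition 1 holds and condition 3 fails, such times exist. This proves the claim. By Markov's inequality, w.h.p. at least half of the schedules have only good blocks. We call these schedules good.

*Step 2: few good orders have the same coefficients.* Fix the rows, a starting point, a set $S$ of $\ell$ rows, and a cube $\prod_{i\in S}Q_i$ of side $\sigma_0$. We claim that at most $n^{2\delta\ell}$ good orders of $S$ have their coefficient vector, indexed by rows, in this cube.

Generate an order by choosing at each step uniformly among the unused rows with $\langle a_i,d\rangle\in Q_i$, stopping if there is none. An order with coefficients in the cube is generated with probability $\prod_jN_j^{-1}$, where $N_j$ is the number of choices at its $j$th step. If the order is good, condition 3 gives $\sum_jN_j\le\ell n^{2\delta}$. By the arithmetic-geometric mean inequality, its probability is at least $n^{-2\delta\ell}$. The claim follows.

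For $\sigma\ge1/n$, a ball of radius $2\eta\sigma$ in $\mathbb R^S$ meets at most $(C\sigma n^{1+\delta})^\ell$ cubes of a grid of side $\sigma_0$. Dividing by $\ell!$, we see that the fraction of orders that are good and have coefficients in any given such ball is at most
$$(\sigma n^{4\delta})^\ell.\tag{6}$$

*Step 3: two schedules rarely end close together.* Choose two schedules independently and uniformly. Let $\eta\sigma_l$ be the distance between their coefficient vectors in block $l$, regarded as vectors indexed by pool $l$. Let $\eta\Delta_l$ be the difference of their components $w$ after that block. Let $\mathcal G_l$ be the event that both $l$th blocks are good.

Let $S,S'$ be the row sets of these blocks, and suppose $1/n\le\sigma\le n^{-\delta}$. On $\mathcal G_l\cap\{\sigma_l\le2\sigma\}$, condition 2 implies
$$|S\setminus S'|\le\delta\ell+4n^{1-\delta}\le2\delta\ell .$$
Two random sets overlap this much with probability at most $2^\ell M^{-(1-2\delta)\ell}$. Let $\pi(\sigma)=(\sigma/M)^\ell n^{O(\delta)\ell}$ be the product of this bound and (6). For $\sigma>n^{-\delta}$ put $\pi(\sigma)=1$.

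Let $n'=(1-3\delta)n$. Conditionally on all earlier pools and blocks, we have
$$\mathbb P(\mathcal G_l,\ \sigma_l\le2\sigma)\le\pi(\sigma),\tag{7}$$
$$\mathbb E\big[\|\Delta_l\|^{-n'};\ \mathcal G_l,\ \sigma_l\le2\sigma\big]\le C^n\pi(\sigma)\|\Delta_{l-1}\|^{-n'},\tag{8}$$
$$\mathbb E\big[\|\Delta_l\|^{-n'};\ \mathcal G_l,\ \sigma_l\ge\sigma\big]\le C^n\sigma^{-n'}.\tag{9}$$
For (7), apply (6) with the rows, both sets and the second order fixed, and then average over the sets. For (8), bound $\|\Delta_l\|$ below by the distance from $\Delta_{l-1}$ to $\operatorname{span}\{y_i:i\in S\cup S'\}$. This distance does not depend on the orders. We may thus average first over the first order using (6), then over the rows using (F1), and then over the sets. For (9), project onto $\Delta_{l-1}^\perp$. On the stated event, $\|\Delta_l\|$ is at least $\sigma/2$ times the smallest singular value of the projected vectors $y_i$, $i\in S\cup S'$, and (F1) applies.

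Now suppose both schedules are good, so that every $\sigma_l\le C$. The case in which all $\sigma_l\le2\sigma_*$ has probability at most $\pi(\sigma_*)^K\le\varepsilon^nn^{O(\delta)n}$, by (7) and (5). Here we take $\delta<\min\{\nu,1\}$.

Otherwise there are an index $l_*$ and one of $O(\log n)$ values $\sigma=2^j\sigma_*$ such that $\sigma_{l_*}\ge\sigma$ and all $\sigma_l\le2\sigma$. Use (7) before $l_*$, (9) at $l_*$, and (8) afterwards. By Markov's inequality, this case occurs together with $\|\Delta_K\|\le2\varepsilon$ with probability at most
$$C^n\pi(\sigma)^{K-1}(\varepsilon/\sigma)^{n'}\le n^{O(\delta)n}\pi(\sigma)^K(\varepsilon/\sigma)^n .$$
For $\sigma>n^{-\delta}$ this is at most $\varepsilon^nn^{O(\delta)n}$. The same bound holds for smaller $\sigma$. Indeed, $(\sigma/M)^k(\varepsilon/\sigma)^n$ is monotone in $\sigma$, is at most $\varepsilon^n$ at $\sigma=1$, and is at most $\varepsilon^nn^{o(n)}$ at $\sigma=\sigma_*$ by (5).

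By Markov's inequality, w.h.p. at most a fraction $\varepsilon^nn^{O(\delta)n}$ of all pairs of schedules are both good and have intersecting balls. Apply the Cauchy–Schwarz inequality to the sum of the indicator functions of the balls of the good schedules. It shows that $\operatorname{vol}G$ is at least $\varepsilon^{-n}n^{-O(\delta)n}$ times the volume of one ball. ∎

The set $G$ is large, but it may have holes at every scale. The next lemma shows that adding a random subspace fills most of the small holes.

**Lemma 4.** *Let $G$ be an open subset of the unit ball of $H$, with relative volume at least $\omega^n$. Let $1\le q\le n/4$. Let $E\subset H$ be a uniformly random subspace of dimension $2q$, and let $Z\sim\mathcal N(0,I_H/n)$ be independent of it. There is a random point $X\in G$, independent of $(E,Z)$, such that for every $\rho>0$,*
$$\mathbb P\big(X+\lambda Z\notin G+E\text{ for infinitely many }\lambda\in[0,\rho]\big)\le C^n\rho^q\omega^{-n/2}.$$

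*Proof.* Let $V$ and $V'$ be the volumes of the unit balls in dimensions $n-1$ and $n-1-2q$. Then $V'/V\le n^q$. Let $X$ have a smooth density $\varphi$, compactly supported in $G$, with $\|\varphi\|_2^2\le2\omega^{-n}/V$.

Write $E^\perp$ for the complement of $E$ in $H$, and let $\Pi=\Pi_{E^\perp}$. The density $\Phi$ of $\Pi X$ is smooth, and its Fourier transform is the restriction of $\hat\varphi$ to $E^\perp$. Polar coordinates and Plancherel's theorem give
$$\mathbb E\int_{E^\perp}|\hat\Phi(\xi)|^2\|\xi\|^{2q}\,d\xi\le\frac{V'}V\|\varphi\|_2^2\le\frac{2\omega^{-n}n^{2q}}{V'}.$$
We have $\mathbb E\langle Z,\xi\rangle^{2q}\le\|\xi\|^{2q}$, and $\Phi$ is supported in a set of volume at most $V'$. By Plancherel and Cauchy–Schwarz,
$$\mathbb E\int_{E^\perp}|\partial_{\Pi Z}^q\Phi|\le\sqrt2\,(2\pi n)^q\omega^{-n/2}.\tag{10}$$

Fix $y\in E^\perp$, and suppose that $\psi(\lambda)=\Phi(y+\lambda\Pi Z)$ has at least $q$ zeros in $[0,\rho]$. By Rolle's theorem, $\psi^{(q-1)}$ vanishes somewhere in this interval. Interpolating at $q-1$ of the zeros then gives
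$$\Phi(y)\le\frac{\rho^{q-1}}{(q-1)!}\max_{[0,\rho]}|\psi^{(q-1)}|\le\frac{\rho^{q-1}}{(q-1)!}\int_0^\rho|\psi^{(q)}|.$$
Integrate over all such $y$. Given $E$ and $Z$, the probability that $\Pi X$ is one of them is at most $\frac{\rho^q}{(q-1)!}\int|\partial^q_{\Pi Z}\Phi|$.

The event in the lemma implies that $\Pi X$ is such a point, because $\Phi$ vanishes outside $\Pi G$. The result follows from (10) and $n^q/(q-1)!\le ne^n$. ∎

Call a row *crossing* if $\sqrt n\langle g,v^p_0\rangle\ge1$ and $\sqrt n\langle g,v^p_s\rangle\le-1$ for every $p\le R$. The Gram matrix of these $2R$ vectors has a nonsingular limit. Hence a Gaussian row is crossing with probability at least $c>0$.

**Lemma 5.** *If $\delta$ is small enough, then w.h.p. there are a set $S$ of at most $4\beta n$ crossing rows and a vector $\mathbf c$ supported on $S$, with $\|\mathbf c\|\le C\eta$, such that some endpoint in Lemma 3 is within $\eta\varepsilon$ of $(1+o(1))(f+A^T\mathbf c)$. Moreover,*
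$$\#\{i\in S:|\langle a_i,v^p_j\rangle|\le\theta^2/\sqrt n\}\lesssim\theta^2n\qquad\text{for all }p,j.\tag{11}$$

*Proof.* Rescale $H$ by a factor of order $1/\eta$ so that $G$ lies in the unit ball. Lemma 4 then applies with $\omega=n^{-C_0\delta}$, where $C_0$ depends only on $\alpha,\nu$. Take $q=\lceil\beta n\rceil$ and $\rho=\omega^{1/\beta}$, so that its bound is at most $C^n\omega^{n/2}$. Draw $X$ as in that lemma.

We first approximate $X$ by few crossing rows. The vector $z=\sum_p\big(8(f_0^p-f_s^p)-4f_s^p\big)$ satisfies
$$\langle z,v_0^p\rangle\to2,\qquad\langle z,v_s^p\rangle\to-2,\qquad\|z\|^2\to40R.$$
Let $\Lambda^2=\alpha\log n/(240R)$. Given a unit vector $h\in H$, put $\mu=\Lambda(z\pm h)$, with the sign chosen so that $|\langle\mu,h\rangle|\ge\Lambda$.

If $\sqrt n\,g\sim\mathcal N(\mu,I)$, then with probability $1-o(1)$ the row is crossing, $\sqrt n|\langle g,h\rangle|\ge\Lambda/2$, and $\sqrt n\langle g,\mu\rangle\le2\|\mu\|^2$. Conditioned on these events, its density with respect to $\mathcal N(0,I/n)$ is at most $2e^{3\|\mu\|^2/2}\le n^{\alpha/2}$. We may therefore request such a row.

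Start with the remainder $X$. Request a row with $h$ in the direction of the remainder, subtract the projection of the remainder onto $\Pi_Hg$, and repeat. Each step multiplies the squared norm of the remainder by at most $1-\Lambda^2/16n$. After $\lceil32n\log(1/\rho)/\Lambda^2\rceil$ steps we have a combination $Y_0$ of the requested vectors $y_i$ with $\|Y_0-X\|\le\rho$. For small $\delta$ this takes at most $\beta n$ rows. By Pythagoras' theorem, the coefficients have bounded Euclidean norm.

Next, request $2q+1$ independent Gaussian rows conditioned only to be crossing. Let $E$ be spanned by the $H$-components of $2q$ of them, and let $y$ be the $H$-component of the last. Put $Y=Y_0+\lambda y$, with $\lambda$ uniform on $[\rho/2,\rho]$. Then
$$Y=X+\lambda\big(y+(Y_0-X)/\lambda\big),$$
and the shift inside the parentheses has norm at most $2$.

The law of $(E,y)$ has density at most $C^n$ with respect to the law of $(E,Z)$ in Lemma 4. The likelihood ratio of the Gaussian shift has second moment at most $e^{4n}$. Since $\lambda$ has a continuous law, Cauchy–Schwarz and Lemma 4 give
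$$\mathbb P(Y\notin G+E)\le C^n\omega^{n/4}\to0 .$$

So w.h.p. some point of $G$ equals $Y$ plus a vector of $E$, necessarily of bounded norm. That vector has coefficients of bounded norm w.h.p. This follows from (F1) with a small constant $z$, since the conditioning costs only a factor $C^n$.

Undoing the scaling, some endpoint $u\hat f+w$ has $\|w-\Pi_HA^T\mathbf c\|\le\eta\varepsilon$. Here $\|\mathbf c\|\le C\eta$, and $\mathbf c$ is supported on the set $S$ of rows requested in this proof. The endpoint is then within $\eta\varepsilon$ of
$$(u-\langle A^T\mathbf c,\hat f\rangle)\hat f+A^T\mathbf c.$$
Since $\|A^T\mathbf c\|\lesssim\eta$, this has the required form after rescaling $\mathbf c$ by $1+o(1)$.

Finally, given the past, each row of $S$ has bounded density with respect to a shifted Gaussian. It therefore satisfies $\sqrt n|\langle g,v^p_j\rangle|\le2\theta^2$ with probability at most $C\theta^2$. Chernoff's bound and a union bound give (11). ∎

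It remains to remove $A^T\mathbf c$. Projecting onto the clock rows moves the residual of each crossing row slowly through zero. We use row $i$ when its residual passes the coefficient $c_i$ that we want to cancel.

**Lemma 6.** *Assume (F2), (4) and the conclusion of Lemma 5. Then a schedule of length at most $R|S|+o(n)$ takes $f+A^T\mathbf c$ to a vector of norm $\lesssim\eta\theta^R$.*

*Proof.* We use $R$ rounds. At the start of round $p$, the error divided by $\theta^{p-1}$ will be
$$d^{(0)}=v_0^p+A^T\mathbf c,\qquad\|\mathbf c\|\lesssim\eta,\qquad\operatorname{supp}\mathbf c\subset S\cup F_1\cup\dots\cup F_{p-1}.\tag{12}$$
We show that $|S|+o(n)$ steps lead to (12) for $p+1$. Since $v_0^{R+1}=0$, this proves the lemma.

Drop the superscript $p$, and label the first $s$ rows of $F_p$ by $1,\dots,s$. For $j=1,\dots,s$, project onto row $j$ and call the result $d^{(j)}$. Let $B_j$ consist of those $i\in S$ for which $j$ is the first index, counting from $0$, with $\langle a_i,d^{(j)}\rangle\le c_i$. Project once onto each row of $B_j$, and proceed to $j+1$. Put $B_0=\emptyset$.

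For a used row $i\in S$, let $z_i$ be the coefficient of its step. For a used clock row $j$, let $z_j$ be its coefficient minus $(2s)^{-1/2}$. Then $d^{(j)}=v_j+A^T(\mathbf c-z)$, where $z$ includes only the steps made so far.

Fix $J\le s+1$. Suppose that $|B_j|\le\lambda n$ for all $j<J$, where $\theta^2\le\lambda\le\eta^{1/2}$. Consider the steps before $B_J$, or all steps if $J=s+1$. Write $z_F$ and $z_S$ for the two parts of $z$. For a clock row,
$$z_j=\langle a_j,v_j\rangle+\langle a_j,A^T\mathbf c\rangle-\sum_{l\text{ before }j}\langle a_j,a_l\rangle z_l .$$
By (F2), $\|z_F\|\lesssim s/\sqrt n+\eta+\|z_S\|+\sqrt{s/n}\,\|z_F\|$. Hence $\|z_F\|\lesssim\eta+\|z_S\|$.

For $i\in B_j$, the number $c_i$ lies between $\langle a_i,d^{(j)}\rangle$ and $\langle a_i,d^{(j-1)}\rangle$. Therefore
$$|z_i-c_i|\le\frac{|\langle a_i,a_j\rangle|}{\sqrt{2s}}+\Big|\sum_{l\in B_{j-1}\cup\{j\}}\langle a_i,a_l\rangle z_l\Big|+\Big|\sum_{l\in B_j,\ l\text{ before }i}\langle a_i,a_l\rangle z_l\Big|.$$
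Let $\mathbf c'$ be the restriction of $\mathbf c-z$ to the used rows of $S$. Applying (F2) to each list $B_{j-1},j,B_j$ and summing squares gives
$$\|\mathbf c'\|\lesssim s^{-1/2}+\sqrt\lambda\,\|z\|.\tag{13}$$
Since $\|z_S\|\le\|\mathbf c\|+\|\mathbf c'\|$, these estimates imply $\|z\|\lesssim\eta$. Consequently, for $j\le\min\{J,s\}$, the vector
$$\xi^{(j)}=\big(\langle a_i,d^{(j)}-v_j\rangle-c_i\big)_{i\in S}$$
has norm $\lesssim\eta$. The implied constants do not depend on $J$.

If $J\le s$ and $i\in B_J$, then
$$\langle a_i,v_J\rangle+\xi^{(J)}_i\le0<\langle a_i,v_{J-1}\rangle+\xi_i^{(J-1)}.$$
Also $|\langle a_i,v_J-v_{J-1}\rangle|\lesssim(sn)^{-1/2}$, which is much smaller than $\theta^2/\sqrt n$. So either $i$ is counted in (11), or one of $|\xi_i^{(J)}|$ and $|\xi_i^{(J-1)}|$ exceeds $\theta^2/(2\sqrt n)$. Thus
$$|B_J|\lesssim\theta^2n+\eta^2n/\theta^4=2\theta^2n.$$
Induction on $J$ with $\lambda=\eta^{1/2}$ proves this bound for every batch. We can now apply (13) with $\lambda\lesssim\theta^2$, which gives $\|\mathbf c'\|\lesssim\theta\eta$ at the end.

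All rows of $S$ are crossing. An unused row therefore has $|\xi_i^{(0)}|$ or $|\xi_i^{(s)}|$ at least $1/(2\sqrt n)$. Let $D$ consist of the unused rows of $S$ together with $F_1,\dots,F_p$. Then $|D|\lesssim\eta^2n$. Writing $E$ for the span of $D$, the error is now
$$y=\theta v_0^{p+1}+A^T\mathbf c'$$
plus a vector in $E$.

Sweep twice through $D$. A sweep fixes $E^\perp$. On $E$, it multiplies the vector of row coefficients by $-(I+L)^{-1}L^T$, where $L$ is the strictly lower triangular part of the Gram matrix of $D$. By (F2), $\|L\|\lesssim\eta$. The result is therefore $y-\Pi_Ey$ plus a vector in $E$ of norm $\lesssim\eta^2$. By (4),
$$\|\Pi_Ey\|\lesssim\theta\sqrt{|D|/n}+\|\mathbf c'\|\lesssim\theta\eta.$$
The Gram matrix of $D$ is $I+o(1)$, so the same bounds hold for the coefficients on $D$. Dividing by $\theta$ gives (12) for $p+1$. ∎

*Proof of the upper bound in Theorem 1.* Concatenate the schedule of Lemma 2, the schedule of Lemma 3 selected by Lemma 5, and the schedule of Lemma 6. Projections are linear and nonexpansive, so the final error is $\lesssim\eta\varepsilon+\eta\theta^R$. As $\theta^R\le\varepsilon$, it is at most $\varepsilon$ for large $n$. The length is at most
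$$\big(O(\zeta)+\tau'+4R\beta+o(1)\big)n=\Big(\frac{\nu}{\alpha+\min\{\nu,1\}}+O(\zeta)\Big)n.$$
Since $\zeta$ can be arbitrarily small, the theorem follows. ∎

### 2.3. Comparison with Motzkin's method

*Proof of Proposition 1.* By (F3), w.h.p. every step satisfies
$$\|d_{j+1}\|\le(m/n)^{-(1-o(1))/n}\|d_j\|,\qquad|r_{j+1}|\ge\|d_j\|/\sqrt n.\tag{14}$$
This proves the upper bound. For the lower bound, fix $0<\gamma\le1/100$. We consider only times up to $Cn$.

Condition on the indices and rows used in the first $t$ steps. The other rows are then independent and uniform on
$$\mathcal K_t=\{a\in S^{n-1}:|\langle a,d_j\rangle|\le|r_{j+1}|\text{ for }j<t\}.$$
The set $\mathcal K_t$ is determined by the set of used rows, since running the method on those rows alone reproduces the first $t$ steps. All other rows lie in it. A union bound shows that its measure is below $1/2$ with probability at most $m^{t+1}2^{t-m}$, which is negligible. So we may assume that each unused row has conditional density at most $2$.

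Let $O$ be a set of rows used by time $t$, and let $N$ be a set of other rows, with $|O|+|N|\le\gamma n$. For a given $|N|$ there are at most $C^n(m/n)^{|N|}$ choices. Apply (F1) in the orthogonal complement of $d_t$ and the rows of $O$. Normalizing the rows affects only the constants. A union bound shows that w.h.p., for all such $t,O,N$ and all coefficient vectors $\mathbf c$,
$$\operatorname{dist}\Big(\sum_{i\in N}c_ia_i,\ \operatorname{span}\{d_t,a_i:i\in O\}\Big)\ge c\,(m/n)^{-|N|/((1-2\gamma)n)}\|\mathbf c_N\|.\tag{15}$$

Divide time into blocks of $W=\lfloor\gamma n/3\rfloor$ steps. Call a step a *repeat* if its row was used earlier. We prove by induction that blocks $l$ and $l+1$ together contain at most $W/10$ repeats.

Suppose this holds for $l$. At least $4W/5$ steps of block $l$ then use a row that occurs exactly once by time $(l+1)W$. So block $l$ contains an interval $(t_0,t_1]$ of length $\lfloor n/\log n\rfloor$ in which at least half the steps have this property.

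For $t_1\le t\le(l+2)W$, write $d_t=d_{t_0}-\sum c_ia_i$ by collecting the steps in $(t_0,t]$. Let $N$ be the set of rows first used in this period. By (14), the absolute coefficients of the rows just singled out initially sum to at least $c\sqrt n\|d_{t_1}\|/\log n$. They can change only after time $(l+1)W$, and by a total of at most
$$\sqrt n\|d_{(l+1)W}\|\le n^{1/2-c}\|d_{t_1}\|.$$
Hence $\|\mathbf c_N\|\gtrsim\|d_{t_1}\|$, and (15) gives
$$\|d_t\|\gtrsim(m/n)^{-|N|/((1-2\gamma)n)}\|d_{t_1}\|.\tag{16}$$
At $t=(l+2)W$, comparison with (14) yields $|N|\ge(1-2\gamma)(t-t_0)-o(n)$. Blocks $l+1$ and $l+2$ thus contain at most $6\gamma W+o(n)\le W/10$ repeats.

To start the induction, note that (16) also holds with $t_0=t_1=0$ and $t\le2W$. This follows from the distance bound in (F1) and a union bound over $N$. The same comparison with (14) settles $l=1$.

Finally, chain (16) between the successive times $t_1$, using $|N|\le t-t_1+o(n)$. There are boundedly many links, so
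$$\|d_k\|\ge(m/n)^{-k/((1-2\gamma)n)-o(1)}\qquad\text{for }k\le Cn.$$
Letting $\gamma\to0$ completes the proof. ∎

### 2.4. Inconsistent systems

The optimal speed persists at every polynomial accuracy that lies well above the horizon $\sqrt n\|e\|_\infty$.

**Corollary 1.** *In the setting of Theorem 1, let $b=Ax-e$. The noise $e$ may depend on $A$, but suppose that $\sqrt n\|e\|_\infty/\varepsilon\to0$ in probability. Then the least number of steps (1) needed to reach $\|x_k-x\|\le\varepsilon$, divided by $n$, still tends in probability to $\nu/(\alpha+\min\{\nu,1\})$.*

*Proof.* Run the same schedule with and without noise, and let $\xi_k$ be the difference of the iterates. Then
$$\xi_k=(I-a_{i_k}a_{i_k}^T)\xi_{k-1}-e_{i_k}a_{i_k}.$$
The two terms are orthogonal, so $\|\xi_k\|^2\le k\|e\|_\infty^2$. Thus w.h.p. $\|\xi_k\|\le\varepsilon/2$ for all schedules of length at most $Cn$. The count in question therefore lies between $T(2\varepsilon)$ and $T(\varepsilon/2)$. Both have the stated limit, because $T$ is monotone and the limit in Theorem 1 is continuous in $\nu$. ∎

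## 3. Conclusion

We have determined the least number of Kaczmarz projections for Gaussian systems with polynomial aspect ratio, at polynomial accuracy and from an initial error independent of the matrix. On consistent systems, Motzkin's method exceeds this number by the factor $1+\min\{\nu,1\}/\alpha$. The optimal count is unaffected by noise whose horizon is small compared with the target error.

Our schedule depends on the right-hand side and is found by a volume argument, so it is not an efficient solver. It would be useful to know how much of the gap an inexpensive lookahead rule can close. The sharp count also remains open for $m$ proportional to $n$, for superpolynomial accuracy, and for targets below the noise horizon.
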